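# A Short Proof of the Limit Theory for Debiased Estimation of Set-Identified Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the cross-fitted support function estimator of Semenova (2023) is uniformly asymptotically linear and Gaussian. I show that, in finite samples, the estimation error lies between two values of a single empirical process. Since the two indices have the same limit, there is no need to expand an inverse matrix or to differentiate the support function. The one empirical process bound required is proved in full. The same argument covers the multiplier bootstrap. The original statement also calls the limiting covariance non-degenerate. I show that this clause needs an extra condition and supply one.

## 1. Introduction and Motivation

When an outcome is known only to lie between two observed bounds, a regression coefficient is identified up to a convex set. Semenova (2023), henceforth S23, estimates the support function of this set after a machine learning first stage. Her main result, Theorem 1, is a Gaussian limit that holds uniformly over directions. Her Theorem 2 is its bootstrap counterpart.

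The estimator evaluates a non-smooth moment at a direction that depends on the inverse of an estimated matrix. The original proof expands this inverse to order $o_P(N^{-1/2})$, differentiates the population moment uniformly in the direction, and bounds the remainders.

This paper replaces those expansions by an exact inequality, Lemma 2.1, which follows from substituting two points of the identified set into one identity. The table shows what this saves. Lemma numbers in the middle column are those of S23.

| Task | Original proof | This paper |
|---|---|---|
| Estimated matrix | Concentration and linearization of the inverse (Lemmas A.4, A.9, A.10) | Consistency only |
| Estimated direction | Uniform derivative from a margin bound (Lemma A.5) | Dominated convergence |
| First-stage error | Quoted inequality of Chernozhukov, Chetverikov and Kato (2014) | One elementary bound, proved here |
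| Tightness | Quoted Donsker theorem and Lemma A.6 | The same bound |
| Bootstrap | Quoted exchangeable bootstrap theorem | The same bound and Lindeberg's theorem |

Beyond finite-dimensional probability, I quote only the standard criterion for weak convergence of processes and the almost sure representation theorem.

**Literature review. Set identification.** Support function inference for these models is due to Beresteanu and Molinari (2008) and Bontemps, Magnac and Maurin (2012). The description of the support points below is theirs. Chandrasekhar, Chernozhukov, Molinari and Schrimpf (2012) allow estimated bounds, and the derivative lemma of S23 follows their work.

Bounding the change in an optimal value by trying two optimizers is a classical device of envelope theorems (Danskin, 1967; Shapiro, 1991). Related arguments appear in Kaido and Santos (2014), Gafarov (2019), and Khandamiryan and Semenova (2026). Lemma 2.1 adapts the device to the debiased estimator, which is not defined by a sample optimization and need not be convex. The lemma uses only optimality in the population.

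**Orthogonality and empirical processes.** Conditioning on the training folds is the usual cross-fitting argument (Chernozhukov et al., 2018). Lin and Han (2026) treat the bootstrap for finite-dimensional debiased estimators. Lemma A.2 below is a weak form of known inequalities (van der Vaart and Wellner, 2007, Lemma 2.2; van der Vaart and Wellner, 2011; Chernozhukov, Chetverikov and Kato, 2014). Its proof is symmetrization and chaining as in Pollard (1982). Following van der Vaart and Wellner (2011), I use the chaining bound a second time to control a random radius. Because a crude rate suffices, neither a contraction principle nor a recursive inequality is needed.

**Structure of the paper.** Section 2 defines the estimator and states the two-sided bound. Section 3 gives the assumptions and theorems. Section 4 proves them, using two technical lemmas from Appendix A.

## 2. Set-Up

### 2.1 General Framework

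The data $W_1,\dots,W_N$ are independent draws from a fixed law $P$. An observation determines bounds $Y_L\le Y_U$ and a vector $V=V(\eta_0)\in\mathbb R^d$, where $\eta_0$ is a nuisance function. Let $\Sigma=\mathbb E A(W,\eta_0)$ be an invertible $d\times d$ matrix. The identified set and its support function are

$$
\mathcal B=\{\Sigma^{-1}\mathbb E VY:\ Y_L\le Y\le Y_U\},\qquad \sigma(q)=\sup_{b\in\mathcal B}q'b,\quad q\in\mathcal S^{d-1}.
$$

This definition presumes that $VY_L$ and $VY_U$ are integrable, so $\mathcal B$ is bounded. Put

$$
Y(p)=Y_L+(Y_U-Y_L)1\{p'V>0\},\qquad G(p)=\mathbb E VY(p),
$$

$$
\beta(p)=\Sigma^{-1}G(p)\in\mathcal B,\qquad p(q)=(\Sigma^{-1})'q .
$$

I call $\Sigma$ *known* if $A\equiv\Sigma$. Let $\mathcal P\subset\mathbb R^d\setminus\{0\}$ be a compact set containing every $p(q)$. Unless $\Sigma$ is known, these points must be interior to $\mathcal P$. S23 takes $\mathcal P$ to be a spherical shell.

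Estimation uses a moment function $g(W,p,\xi(p))$ whose mean at the true nuisance value $\xi_0$ is $p'G(p)$. Since $p'VY\le p'VY(p)$ for every admissible $Y$,

$$
p'\Sigma b\ \le\ p'\Sigma\beta(p)=\mathbb E g(W,p,\xi_0(p)),\qquad p\in\mathcal P,\ b\in\mathcal B. \tag{2.1}
$$

In particular, $\sigma(q)=q'\beta(p(q))$.

### 2.2 Examples

**Example 1 (Partially linear IV model).** With treatment $D$, instrument $Z$ and controls $X$, the true values are

$$
V=Z-\mathbb E[Z\mid X],\qquad A=V(D-\mathbb E[D\mid X])',\qquad g=p'V\big(Y(p)-\mathbb E[Y(p)\mid X]\big).
$$

Taking $Z=D$ gives the partially linear model.

**Example 2 (Average partial derivative).** Here $\Sigma=I_d$ is known, and $V$ is minus the gradient of the log density of $D$ given $X$. The true moment is $p'VY(p)$ plus a function of $(p,D,X)$.

### 2.3 Overview of Main Results

**Definition 2.1 (Cross-Fitting).** Fix $K$. Split the indices, independently of the data, into folds $J_1,\dots,J_K$ of size $n=N/K$. Compute an estimate $\widehat\theta_k=(\widehat\xi_k,\widehat\eta_k)$ of $\theta_0=(\xi_0,\eta_0)$ from the observations outside $J_k$. Write $k(i)$ for the fold containing $i$.

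**Definition 2.2 (Estimator and Bootstrap).** Let $e_1,\dots,e_N$ be i.i.d. nonnegative weights, independent of everything else, with mean one, variance $\kappa^2$, and a finite moment of some order above two. Let $\bar e$ be their average, and set

$$
\widetilde\Sigma=\frac1{N\bar e}\sum_{i=1}^N e_iA(W_i,\widehat\eta_{k(i)}),\qquad \widetilde p(q)=(\widetilde\Sigma^{-1})'q,
$$

$$
\widetilde\sigma(q)=\frac1{N\bar e}\sum_{i=1}^N e_i\,g\big(W_i,\widetilde p(q),\widehat\xi_{k(i)}(\widetilde p(q))\big).
$$

Where this is undefined, set $\widetilde\sigma(q)=0$. The support function estimator $\widehat\sigma$ is the case $e\equiv1$. Random weights give the multiplier bootstrap.

The proof rests on adding a point of the identified set to the index of the moment. For $t=(p,b)\in T:=\mathcal P\times\mathcal B$ and $\theta=(\xi,\eta)$, define

$$
f_{t,\theta}(W)=g(W,p,\xi(p))-p'A(W,\eta)b,\qquad f_t=f_{t,\theta_0}.
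$$

By (2.1),

$$
\mathbb E f_{(p,b)}\ge0,\quad\text{with equality at } b=\beta(p). \tag{2.2}
$$

The corresponding cross-fitted process is

$$
Z_N(t)=\sqrt N\Big(\frac1N\sum_{i=1}^N e_if_{t,\widehat\theta_{k(i)}}(W_i)-\mathbb E f_t\Big).
$$

**Lemma 2.1 (Two-Sided Bound).** *Fix $q$, and write $p=p(q)$ and $\widetilde p=\widetilde p(q)$. Whenever $\bar e>0$, $\widetilde\Sigma$ is invertible and $\widetilde p\in\mathcal P$,*

$$
Z_N\big(\widetilde p,\beta(p)\big)\ \le\ \bar e\sqrt N\big(\widetilde\sigma(q)-\sigma(q)\big)\ \le\ Z_N\big(\widetilde p,\beta(\widetilde p)\big). \tag{2.3}
$$

If $\widetilde\Sigma$ is consistent and $\beta$ is continuous, both indices in (2.3) approach

$$
t(q):=\big(p(q),\beta(p(q))\big).
$$

The influence function is then $f_{t(q)}$.

## 3. Theoretical Results

**Notation.** Write $Pf$ for the mean of $f$ over a new draw of $(W,e)$, with any estimated argument held fixed. Write $\mathbb E_N$ for the sample average and $\mathbb G_N=\sqrt N(\mathbb E_N-P)$. Their analogs on fold $k$ are $\mathbb E_{n,k}$ and $\mathbb G_{n,k}$. Matrices carry the Frobenius norm, and $\|\cdot\|_{Q,c}$ is the $L_c(Q)$ norm. As in S23, suprema are taken to be measurable. Weak convergence in $\ell^\infty$ is denoted by $\rightsquigarrow$ and uses outer expectations.

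A class $\mathcal F$ is *regular*, with constants $a,v\ge1$, $c>2$ and $B<\infty$, if it has an envelope $F\ge\sup_{\mathcal F}|f|$ such that:

- $\|F\|_{P,c}\le B$;
- for every finitely supported probability measure $Q$ and every $\epsilon\in(0,1]$, at most $(a/\epsilon)^v$ closed $L_2(Q)$ balls of radius $\epsilon\|F\|_{Q,2}$ cover $\mathcal F$.

### 3.1 Assumptions

The assumptions are numbered as in S23. Remarks 1 and 2 compare the two lists.

**Assumption 3.1 (Identification).** The matrix $\Sigma$ is invertible.

**Assumption 3.2 (Smooth Boundary).** For every $p\neq0$, $\Pr(p'V=0,\ V\ne0)=0$.

**Definition 3.1 (Moment Rates).** Let $\Theta_N=\Xi_N\times\mathcal T_N$ be nonrandom sets with $\theta_0\in\Theta_N$ and $\Pr(\widehat\theta_k\in\Theta_N)\to1$ for each $k$. Abbreviate $g_{p,\xi}=g(\cdot,p,\xi(p))$ and $A_\eta=A(\cdot,\eta)$. With suprema over $(\xi,\eta)\in\Theta_N$ and $p,p_0\in\mathcal P$, put

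$$
\begin{aligned}
\mu_N&=\sup|P(g_{p,\xi}-g_{p,\xi_0})|, & r_N''&=\sup\|g_{p,\xi}-g_{p,\xi_0}\|_{P,2},\\
A_N&=\sup\|P(A_\eta-A_{\eta_0})\|, & \delta_N&=\sup\,(P\|A_\eta-A_{\eta_0}\|^2)^{1/2},
\end{aligned}
$$

$$
r_N'=\sup_{\|p-p_0\|\le\tau_N}\|g_{p,\xi_0}-g_{p_0,\xi_0}\|_{P,2}.
$$

Here $\tau_N=0$ if $\Sigma$ is known, and $\tau_N=N^{-1/2}\log N$ otherwise.

**Assumption 3.3 (Regularity Conditions).** For some $c>2$, $\sup_N\sup_{\eta\in\mathcal T_N}P\|A_\eta\|^c<\infty$.

**Assumption 3.4 (Convergence Rates).** $\mu_N+A_N=o(N^{-1/2})$ and $r_N'+r_N''+\delta_N=o(1)$.

**Assumption 3.5 (Complexity Conditions).** The classes $\{g_{p,\xi}:p\in\mathcal P\}$, $\xi\in\Xi_N$, are regular with constants that do not depend on $\xi$ or $N$.

By decreasing $c$, I use one exponent for the matrix, the envelopes and the weights.

*Remark 1 (Comparison with S23).* Assumptions 3.1, 3.3 and 3.4 keep only part of their counterparts. Assumption 3.2 is automatic for $d=1$. For $d\ge2$, it follows by letting $\delta\downarrow0$ in the original condition

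$$
\sup_q\Pr\big(|q'\Sigma^{-1/2}V|/\|\Sigma^{-1/2}V\|\le\delta\big)\le\mathcal C_V\delta .
$$

The bound on $Y_U-Y_L$ used in the original derivative lemma is not needed.

*Remark 2 (The envelope bound).* S23 states Assumption 3.5 with finite envelope norms and uses a common bound on them in Step 2 of her proof. I have made that bound explicit, because the theorem fails without it.

To see this, take $d\ge2$ and known $\Sigma$, and append independent random signs $\zeta_1,\zeta_2,\dots$ to $W$. Let the first stage add $N^{-1/4}\zeta_{j(p)}$ to the true moment, where $j:\mathcal P\to\{1,\dots,4^N\}$ takes every value on the points $p(q)$. Then $\mu_N=0$ and $r_N''=N^{-1/4}$. The added functions meet the covering bound with $a=v=1$ and envelope $4^N$. Yet, with probability tending to one, one of these signs equals $1$ at all $N$ observations. Hence $\sup_q\sqrt N(\widehat\sigma(q)-\sigma(q))$ diverges.

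### 3.2 Results

Define

$$
h(W,q)=f_{t(q)}(W)=g\big(W,p(q),\xi_0(p(q))\big)-p(q)'A(W,\eta_0)\beta(p(q)).
$$

It has mean zero by (2.2). Since $p(q)'\Sigma\beta(p(q))=\sigma(q)$, it can also be written as

$$
h(W,q)=g\big(W,p(q),\xi_0(p(q))\big)-\sigma(q)-q'\Sigma^{-1}\big(A(W,\eta_0)-\Sigma\big)\Sigma^{-1}G(p(q)).
$$

This is the influence function $h_g+h_A$ of S23. Her formulas for $p(q)$, $h_A$ and $\mathcal P$ are written for symmetric matrices. In general the transposes belong where I have put them, and the shell $\mathcal P$ is defined through singular values.

**Theorem 1 (Limit Theory for the Support Function Process).** *Let Assumptions 3.1–3.5 hold, and put $S_N=\sqrt N(\widehat\sigma-\sigma)$. Then*

$$
\sup_{q\in\mathcal S^{d-1}}\big|S_N(q)-\mathbb G_Nh(\cdot,q)\big|=o_P(1).
$$

*Moreover, $S_N\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal S^{d-1})$, where $\mathbb G$ is a tight centered Gaussian process with covariance*

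$$
\Omega(q_1,q_2)=\mathbb E\,h(W,q_1)h(W,q_2).
$$

*On a suitable probability space, $S_N=_d\mathbb G+o_P(1)$ in $\ell^\infty(\mathcal S^{d-1})$.*

Let $\mathbb E^e$ denote expectation over the weights alone. Let $\mathrm{BL}$ be the set of 1-Lipschitz maps from $\ell^\infty(\mathcal S^{d-1})$ to $[0,1]$.

**Theorem 2 (Limit Theory for the Bootstrap Process).** *Under the same assumptions, $\widetilde S_N=\sqrt N(\widetilde\sigma-\widehat\sigma)$ satisfies*

$$
\sup_{q\in\mathcal S^{d-1}}\big|\widetilde S_N(q)-\mathbb G_N[(e-1)h(\cdot,q)]\big|=o_P(1).
$$

*With $\widetilde{\mathbb G}$ an independent copy of $\mathbb G$, we have $(S_N,\widetilde S_N)\rightsquigarrow(\mathbb G,\kappa\widetilde{\mathbb G})$ and*

$$
\sup_{\phi\in\mathrm{BL}}\big|\mathbb E^e\phi(\widetilde S_N)-\mathbb E\phi(\kappa\widetilde{\mathbb G})\big|=o_P(1). \tag{3.1}
$$

The proofs in S23 use standard exponential weights, for which $\kappa=1$. Her definition of the bootstrap truncates these weights. In that case $\kappa$ is their coefficient of variation, and $\widetilde S_N$ should be divided by it.

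*Remark 3 (Non-degeneracy).* S23 also describes $\Omega$ as non-degenerate, which her assumptions do not imply. Take $d=2$, known $\Sigma=I_2$, no first stage, and $g=p'VY(p)$. Let $V_1$ be a random sign and $V_2$ an independent uniform variable on $[-1,1]$. The angle of $V$ has a bounded density, so the original margin condition holds.

With $Y_U=-Y_L=1$, the moment is $g=|p'V|$ and all the assumptions hold. But $h(W,q)=|V_1|-1=0$ at $q=(1,0)'$. With $Y_L=Y_U=0$, the covariance vanishes identically.

The next result restores the clause. Its measurability condition holds in Examples 1 and 2 when $\mathcal X$ is generated by the treatments, instruments and controls.

**Corollary 1 (Positive Variance).** *Let Assumptions 3.1–3.5 hold and $\Pr(V\ne0)>0$. Suppose that $V$, $A_{\eta_0}$ and every $g_{p,\xi_0}-p'VY(p)$ are measurable with respect to a $\sigma$-field $\mathcal X$. If $Y_L$ and $Y_U$ have finite, positive conditional variances given $\mathcal X$ almost surely, then $\Omega(q,q)>0$ for every $q$.*

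## 4. Proofs

**Weak convergence facts.** I use two general results from van der Vaart and Wellner (1996).

- **(W1)** (Theorems 1.5.4 and 1.5.7.) Let $X_N$ be bounded processes on a totally bounded semimetric space $(S,\rho)$ whose finite-dimensional distributions converge. Suppose that $\sup_{\rho(s,t)\le\epsilon_N}|X_N(s)-X_N(t)|=o_P(1)$ for every $\epsilon_N\to0$. Then $X_N$ converges weakly in $\ell^\infty(S)$ to a tight process with uniformly $\rho$-continuous paths.
- **(W2)** (Theorem 1.10.4.) A sequence converging weakly to a tight limit has versions, on a common probability space, that converge almost uniformly and hence in outer probability.

### 4.1 Proofs of Main Results

**Proof of Lemma 2.1.** Since $\widetilde p\,'\widetilde\Sigma=q'$, every $b\in\mathcal B$ satisfies

$$
\bar e\sqrt N\big(\widetilde\sigma(q)-q'b\big)=Z_N(\widetilde p,b)+\sqrt N\,Pf_{(\widetilde p,b)} .
$$

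At $b=\beta(p)$, we have $q'b=\sigma(q)$ and the last term is nonnegative by (2.2). This gives the lower bound. At $b=\beta(\widetilde p)$, we have $q'b\le\sigma(q)$ and the last term is zero. This gives the upper bound. ∎

**Proof of Theorem 1.** I keep general weights and set $e\equiv1$ at the end. Put $\rho(s,t)=\|f_s-f_t\|_{P,2}$ and $L=\sup_{(p,b)\in T}\|p\|\|b\|$.

**Step 1. Equicontinuity.** I claim that, for every nonrandom $\epsilon_N\to0$,

$$
\sup_{\rho(s,t)\le\epsilon_N}\big|Z_N(t)-\mathbb G_N[ef_s]\big|=o_P(1). \tag{4.1}
$$

Splitting the sample into folds gives

$$
Z_N(t)-\mathbb G_N[ef_s]=\frac1{\sqrt K}\sum_{k=1}^K\mathbb G_{n,k}\big[e(f_{t,\widehat\theta_k}-f_s)\big]+\frac{\sqrt N}K\sum_{k=1}^KP(f_{t,\widehat\theta_k}-f_t).
$$

When every $\widehat\theta_k$ lies in $\Theta_N$, the second term is at most $\sqrt N(\mu_N+LA_N)=o(1)$ in absolute value.

For $\theta\in\Theta_N$, consider the class $\{e(f_{t,\theta}-f_s):\rho(s,t)\le\epsilon_N\}$. By Lemma A.1 it is regular, with constants free of $\theta$ and $N$. Its members have $L_1$ norm at most $r_N:=r_N''+L\delta_N+\epsilon_N$, which tends to zero. Conditional on the partition and the data outside $J_k$, the estimate $\widehat\theta_k$ is fixed and the pairs $(W_i,e_i)$, $i\in J_k$, are i.i.d. Lemma A.2 therefore gives

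$$
\mathbb E\Big[1\{\widehat\theta_k\in\Theta_N\}\sup_{\rho(s,t)\le\epsilon_N}\big|\mathbb G_{n,k}[e(f_{t,\widehat\theta_k}-f_s)]\big|\Big]\le C(r_N+n^{-1/2})^{\alpha}\to0 .
$$

Since $K$ is fixed and $\Pr(\widehat\theta_k\in\Theta_N)\to1$, Markov's inequality proves (4.1).

**Step 2. The two bounds meet.** I show that both indices in (2.3) are within $\rho$-distance $o_P(1)$ of $t(q)$, uniformly in $q$. If $\Sigma$ is known, then $\widetilde\Sigma=\Sigma$ whenever $\bar e>0$, and both indices equal $t(q)$.

Otherwise, the conditioning in Step 1 gives

$$
\mathbb E\Big[1\{\widehat\theta_k\in\Theta_N\}\,\mathbb E_{n,k}\big(e\|A_{\widehat\eta_k}-A_{\eta_0}\|\big)\Big]\le\delta_N\to0 .
$$

Together with the law of large numbers for $eA_{\eta_0}$ and $e$, this yields $\widetilde\Sigma\to_P\Sigma$. Hence $\sup_q\|\widetilde p(q)-p(q)\|=o_P(1)$. With probability tending to one, Lemma 2.1 applies to all $q$ at once.

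If $p_j\to p\neq0$, then $VY(p_j)\to VY(p)$ almost surely by Assumption 3.2. By dominated convergence $\beta$ is continuous, hence uniformly continuous, on $\mathcal P$. So both indices approach $t(q)$ in Euclidean distance, uniformly in $q$. The same holds in the distance $\rho$, because $t\mapsto f_t$ is uniformly continuous into $L_2(P)$. For the term $g_{p,\xi_0}$ this is the condition $r_N'\to0$, and the term $p'A_{\eta_0}b$ is Lipschitz on the bounded set $T$.

In either case, choose $\epsilon_N\to0$ slowly enough to bound these distances with probability tending to one. Applying (4.1) with $s=t(q)$ to both ends of (2.3) gives

$$
\sup_q\big|\bar e\sqrt N(\widetilde\sigma(q)-\sigma(q))-\mathbb G_N[eh(\cdot,q)]\big|=o_P(1). \tag{4.2}
$$

**Step 3. Conclusion.** Equip the sphere with the semimetric $\rho(t(q_1),t(q_2))$. It is totally bounded by Lemma A.1. Step 1 also applies to the first stage $\widehat\theta_k\equiv\theta_0$, for which $Z_N(t)=\mathbb G_N[ef_t]$. Thus $\mathbb G_N[eh]$ meets the equicontinuity condition in (W1). Its finite-dimensional distributions converge by the central limit theorem, so it has a tight centered Gaussian limit.

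In particular, $\sup_q|\mathbb G_N[eh(\cdot,q)]|=O_P(1)$. Since $\bar e\to_P1$, (4.2) becomes

$$
\sup_q\big|\sqrt N(\widetilde\sigma(q)-\sigma(q))-\mathbb G_N[eh(\cdot,q)]\big|=o_P(1). \tag{4.3}
$$

Taking $e\equiv1$ proves the expansion and the weak convergence. The last assertion follows from (W2). ∎

**Proof of Theorem 2.**

**Step 1. Joint limit.** Put $X_N=\mathbb G_N[(e-1)h]$. Subtracting the case $e\equiv1$ from (4.3) gives $\|\widetilde S_N-X_N\|_\infty=o_P(1)$. The process $X_N$ meets the equicontinuity condition, being the difference of two processes that do. Its covariance is $\kappa^2\Omega$, and it is uncorrelated with $\mathbb G_Nh$. The central limit theorem and (W1), applied on two copies of the sphere, give the joint limit.

**Step 2. Conditional limit.** Let $q_1,\dots,q_m$ be an $\epsilon$-net of the sphere in the above semimetric, and let $\pi$ map each direction to a nearest net point. The vectors $U_i=(h(W_i,q_j))_{j\le m}$ are i.i.d. and square integrable. Hence, almost surely,

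$$
\mathbb E_NUU'\to\mathbb EUU',\qquad \max_{i\le N}\|U_i\|/\sqrt N\to0.
$$

By Lindeberg's theorem, the conditional law of $N^{-1/2}\sum_i(e_i-1)U_i$ converges almost surely to the law of $(\kappa\widetilde{\mathbb G}(q_j))_{j\le m}$. Weak convergence in $\mathbb R^m$ is uniform over 1-Lipschitz functions with values in $[0,1]$. The left side of (3.1) is therefore at most

$$
\mathbb E^e\big[1\wedge\|\widetilde S_N-X_N\circ\pi\|_\infty\big]+o_P(1)+\mathbb E\big[1\wedge\kappa\|\widetilde{\mathbb G}\circ\pi-\widetilde{\mathbb G}\|_\infty\big].
$$

Let $N\to\infty$ and then $\epsilon\to0$. The expectation of the first term vanishes by Step 1. The last term vanishes because the limit has uniformly continuous paths. ∎

**Proof of Corollary 1.** With $p=p(q)$, the difference $h(W,q)-p'VY(p)$ is $\mathcal X$-measurable, as is the event $\{p'V>0\}$. Therefore

$$
\Omega(q,q)\ge\mathbb E\operatorname{Var}(h(W,q)\mid\mathcal X)\ge\mathbb E\Big[(p'V)^2\min\big\{\operatorname{Var}(Y_L\mid\mathcal X),\operatorname{Var}(Y_U\mid\mathcal X)\big\}\Big].
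$$

The right side is positive, since $\Pr(p'V\ne0)=\Pr(V\ne0)>0$ by Assumption 3.2. ∎

## Appendix A: Technical Lemmas

**Lemma A.1 (Regular Classes).** *Let $\mathcal F_1$ and $\mathcal F_2$ be regular, and let $A$ be a random matrix with $P\|A\|^c<\infty$.*

1. *The classes $\{|f|:f\in\mathcal F_1\}$, $\mathcal F_1-\mathcal F_2$, $e\mathcal F_1$ and $\{p'Ab:(p,b)\in T\}$ are regular, as are their subclasses. Their constants depend only on the original constants and on bounds for $\mathbb Ee^c$, $P\|A\|^c$, $d$ and $L$.*
2. *Every regular class is totally bounded in $L_2(P)$.*

**Proof.** (1) Subclasses keep the same envelope and covers. For absolute values, take absolute values of the centers.

For differences, use the envelope $F_1+F_2$ and subtract the centers of two $\epsilon/2$-covers.

For $e\mathcal F_1$, use the envelope $eF_1$, whose $L_c$ norm factors by independence. Cover $\mathcal F_1$ under the probability measure proportional to $e^2dQ$, and multiply the centers by $e$. If $e^2dQ$ is the zero measure, one ball suffices.

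Finally, $p'Ab$ is the Frobenius inner product of $A$ with $pb'$, which lies in a ball of radius $L$. That ball has an $\epsilon L$-net of at most $(3/\epsilon)^{d^2}$ points. Use the envelope $L\|A\|$.

(2) Suppose $f_1,\dots,f_m$ satisfy $\|f_i-f_j\|_{P,2}>2\epsilon\|F\|_{P,2}$ for $i\ne j$. By the law of large numbers, these finitely many strict inequalities hold with some empirical measure $Q$ in place of $P$. Each ball of radius $\epsilon\|F\|_{Q,2}$ then contains at most one $f_i$, so $m\le(a/\epsilon)^v$. ∎

**Lemma A.2 (Small Classes).** *If $\mathcal F$ is regular and $\sup_{\mathcal F}P|f|\le r$, then*

$$
\mathbb E\sup_{f\in\mathcal F}|\mathbb G_nf|\le C\,(r+n^{-1/2})^{\alpha},\qquad \alpha=\frac{c-2}{4(c-1)}>0,
$$

*where $C$ depends only on $a,v,c,B$.*

**Proof.** The constant $C$ may change from line to line. Write $\|f\|_n^2=\mathbb E_nf^2$, $H=\|F\|_n$ and $R=\sup_{\mathcal F}\|f\|_n$. Then $R\le H$ and $\mathbb EH^2\le B^2$.

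**Step 1. Chaining.** I first show that

$$
\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\le C(\mathbb ER^2)^{1/4}. \tag{A.1}
$$

Let $\zeta_i$ be independent random signs and $\mathbb G_n^\circ f=n^{-1/2}\sum_i\zeta_if(W_i)$. Replace $Pf$ by the average over an independent copy of the sample. Jensen's inequality and the symmetry of the resulting differences give

$$
\mathbb E\sup_{\mathcal F}|\mathbb G_nf|\le2\,\mathbb E\sup_{\mathcal F}|\mathbb G_n^\circ f| .
$$

Now fix the sample. Consider $m$ functions $u$ with $\|u\|_n\le s$. Jensen's inequality and $\cosh x\le\exp(x^2/2)$ give

$$
\exp\big(\lambda\,\mathbb E_\zeta\max_u|\mathbb G_n^\circ u|\big)\le2m\exp(\lambda^2s^2/2),\qquad\lambda>0 .
$$

Optimizing over $\lambda$,

$$
\mathbb E_\zeta\max_u|\mathbb G_n^\circ u|\le s\sqrt{2\log(2m)} . \tag{A.2}
$$

For $j\ge1$, cover $\mathcal F$ by balls of radius $2^{-j-1}H$ and choose a member of $\mathcal F$ in each ball that meets it. This gives a map $\pi_j:\mathcal F\to\mathcal F$ with at most $m_j=(2^{j+1}a)^v$ values and $\|f-\pi_jf\|_n\le2^{-j}H$. Put $\pi_0f=0$, which obeys the same bound. At the sample points,

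$$
f=\sum_{j\ge1}(\pi_jf-\pi_{j-1}f).
$$

As $f$ varies, the $j$th summand takes at most $m_j^2$ values. Each has norm at most

$$
\min(3\cdot2^{-j}H,\ 2R)\le(6\cdot2^{-j}HR)^{1/2}.
$$

By (A.2),

$$
\mathbb E_\zeta\sup_{\mathcal F}|\mathbb G_n^\circ f|\le\sqrt{HR}\,\sum_{j\ge1}\big(12\cdot2^{-j}\log(2m_j^2)\big)^{1/2}\le C\sqrt{HR}.
$$

Since $\mathbb E\sqrt{HR}\le(\mathbb EH^2)^{1/4}(\mathbb ER^2)^{1/4}$, (A.1) follows.

**Step 2. The radius.** Put $x=r+n^{-1/2}$. Apply (A.1) to the class $\{|f|:f\in\mathcal F\}$, using only $\mathbb ER^2\le B^2$:

$$
\mathbb E\sup_{\mathcal F}\mathbb E_n|f|\le r+Cn^{-1/2}\le Cx .
$$

For every $M>0$, we have $f^2\le M|f|+M^{2-c}F^c$ pointwise. Hence

$$
\mathbb ER^2\le CMx+M^{2-c}B^c .
$$

The choice $M=x^{-1/(c-1)}$ gives $\mathbb ER^2\le Cx^{(c-2)/(c-1)}$. Substituting this into (A.1) completes the proof. ∎
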